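# Sketched Newton Meets Optimal Design: The Price of Low-Rank Queries Decays as $\tilde{\mathcal O}(k^{-4})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an $L$-semi-strongly self-concordant function on $\mathbb R^d$ from rank-$\tau$ sketches of its derivatives. After $k$ sketch queries, Hanzely's Sketchy Global Newton method (SGN) has leading error term $(d/\tau)^2LR^3/k^2$, where $R$ is the local-norm diameter of the initial level set. Under the same hypotheses on the function and the sketch distribution, we replace this term by

$$\tilde{\mathcal O}\left(\frac{d^4}{\tau^4}\,\frac{LR^3}{k^4}+\frac{LR^3}{k^2}\right).$$

The $k^{-2}$ term no longer carries a factor $d/\tau$, and for $\tau=1$ it can be removed. We also obtain global linear convergence without further assumptions. The method accelerates random directions in a metric built from a few estimated Hessians. Its gain is in the number of queries; unlike SGN, it stores $d\times d$ matrices.

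## 1 Introduction

Subspace Newton methods access the gradient and the Hessian through a thin random matrix. With $\tau$ columns in dimension $d$, one gradient takes

$$n:=d/\tau$$

such queries to read. A natural benchmark is therefore a full-dimensional method slowed down $n$ times.

RSN (Gower et al., 2019) and SSCN (F. Hanzely et al., 2020) have convex rate $\mathcal O(k^{-1})$. S. Hanzely (2023, Theorem 2) proved that SGN, a sketched form of the damped Newton method AICN (S. Hanzely et al., 2022), satisfies

$$\mathbb E[f(x^k)-f^*]\le \frac{4n^3\Delta}{k^3}+\frac{9n^2LR^3}{k^2},\qquad \Delta:=f(x^0)-f^*.\tag{1}$$

This is the rate of AICN at time $k/n$. We show that low-rank queries can do polynomially better than this benchmark.

**Table 1.** Queries needed for accuracy $\varepsilon\le\Delta$ when $LR\ge1$, up to logarithms. A full Newton step is charged $n$ queries.

| Method | Sublinear guarantee | Guarantee logarithmic in $1/\varepsilon$ |
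|---|---|---|
| AICN, SGN | $n(LR^3/\varepsilon)^{1/2}$ | stated locally or under extra assumptions |
| Path-following (Dvurechensky and Nesterov, 2024) | | $n(L^2\Delta)^{1/2}$ |
| **This work** | $n(LR^3/\varepsilon)^{1/4}+(LR^3/\varepsilon)^{1/2}$ | $n(LR)^{5/12}+(LR)^{5/6}$ |
| **This work**, $\tau=1$ | $d(LR^3/\varepsilon)^{1/4}$ | $d(LR)^{5/12}\lesssim d(L^2\Delta)^{5/16}$ |

### 1.1 Acceleration with partial information

Several recent results are close to (1). Zozoulenko et al. (2026) extend AICN to restricted search directions, with rate $\mathcal O(\Theta^{-4}k^{-2})$. Here $\Theta^2$ is the average squared cosine with the Newton direction, whose mean is $1/n$ for the sketches of SGN. Bergou et al. (2026) obtain $\mathcal O(k^{-2})$ from compressed Hessians and full gradients. The faster methods of Nesterov (2008a) and Monteiro and Svaiter (2013) use full derivatives and a Hessian that is Lipschitz in a fixed norm.

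Our method borrows the following ideas.

- Accelerated Gaussian search is due to Nesterov and Spokoiny (2017); see Omiya et al. (2026) for subspace versions.
- Yue et al. (2023) exploit the fact that Gaussian steps are governed by the trace of the Hessian.
- Separating the sampling metric from the proximal metric parallels nonuniform coordinate sampling (Allen-Zhu et al., 2016).
- Controlling traces through a determinant is the principle of D-optimal design (Kiefer and Wolfowitz, 1960). It also underlies the Online Newton Step (Hazan et al., 2007) and preconditioning by rounding (Nesterov, 2008b).
- Coupling by line search appears in Nesterov et al. (2021), and reuse of Hessians in Doikov et al. (2023).

### 1.2 Contributions

We introduce Averaged-Hessian Sketching (AHS) and prove the following.

- **Faster global convergence.** Every power of $n$ in (1) moves into a term of order $(n/k)^4$ (Theorem 1).
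- **Global linear convergence.** Accuracy $\varepsilon$ takes $\tilde{\mathcal O}\big((n+n(LR)^{5/12}+(LR)^{5/6})\log(R^2/\varepsilon)\big)$ queries. No relative convexity is assumed (Theorem 2).
- **Rank-one sketches.** For $\tau=1$, the $k^{-2}$ term can be removed in every dimension (Corollary 1).
- **Separation from SGN.** SGN can need $\Omega(n\sqrt{LR})$ iterations for constant relative accuracy, so no sharper analysis of SGN gives these bounds (Appendix B).

These results count queries. AHS uses $\mathcal O(d^2)$ memory and dense linear algebra. For comparison, the general construction of sketches for SGN (S. Hanzely, 2023, Appendix G) uses $\nabla^2f(x)^{-1/2}$ at every iterate. Our constants and logarithmic factors are large, we do not claim that the exponents are optimal, and Theorem 1 gains nothing over (1) when $\tau$ is comparable to $d$.

### 1.3 Objective

We minimize a convex function $f\in C^2(\mathbb R^d)$ with $H(x):=\nabla^2f(x)\succ0$. Fix $\tau\in\{1,\dots,d\}$. A **query** at $x$ with sketch $S$ returns

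$$f(x),\qquad S^\top\nabla f(x),\qquad S^\top H(x)S.$$

The sketch is either drawn from the distribution in Assumption 1 below, or chosen by the algorithm with at most $\tau$ columns. One SGN iteration makes one query of the first kind and does not use $f(x)$. AHS uses both kinds. We count every query, including those spent on line searches, full gradients and Hessian estimates.

### 1.4 Affine-invariant geometry

For $A\succ0$, write $\|h\|_A^2=h^\top Ah$ and $\|g\|_A^{*2}=g^\top A^{-1}g$. Put $\|h\|_x=\|h\|_{H(x)}$. Projection onto a closed convex set $\mathcal E$ in $\|\cdot\|_A$ is denoted $\Pi^A_{\mathcal E}$. As in (1), we assume

$$R:=\sup_{x,y\in\mathcal Q}\|x-y\|_x<\infty,\qquad \mathcal Q:=\{x:f(x)\le f(x^0)\}.$$

Then $\mathcal Q$ is compact and a unique minimizer $x^*$ exists. We take $x^0\ne x^*$ and set

$$\ell:=7+\log\big(d(1+LR)\big),\qquad c:=2^{12}.$$

Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms. AHS takes $L$ and $R$ as inputs. Appendix C removes the need to know $R$.

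## 2 Algorithm

### 2.1 Geometry of sketches

We use the sketching assumption of SGN.

**Assumption 1.** At each $x$ we can sample $S$ such that $P_x:=S(S^\top H(x)S)^\dagger S^\top H(x)$ satisfies $\mathbb E[P_x]=\frac\tau d I$.

AHS uses these sketches only to estimate Hessians. Draw $N=\lceil36\ell n\rceil$ of them independently at $p$, and set

$$\operatorname{Est}(p):=\Big(\frac{2n}{3N}\sum_{i=1}^N S_i(S_i^\top H(p)S_i)^\dagger S_i^\top\Big)^{-1}.$$

Call the estimate *accurate* if the inverse exists and $H(p)\preceq\operatorname{Est}(p)\preceq3H(p)$.

**Lemma 1.** The estimate is accurate with probability at least $1-2de^{-3\ell}$.

The search directions come from Gaussian sketches.

**Lemma 2.** Let $S$ have $\tau$ independent $\mathcal N(0,M^{-1})$ columns. For $g\ne0$, put $u=SS^\top g/\tau$ and $\xi=\|S^\top g\|_2^2/(\tau\|g\|_M^{*2})$. Then $\tau\xi\sim\chi^2_\tau$. In coordinates where $M=I$,

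$$u=\xi g+\|g\|\sqrt{\xi/\tau}\,\zeta,\tag{2}$$

where $\zeta$ is a standard Gaussian vector in $g^\perp$, independent of $\xi$. Consequently $\mathbb Eu=M^{-1}g$, and for every $A\succ0$,

$$\mathbb E\|Mu\|_A^{*2}\le\Big(3\lambda_{\max}(A^{-1}M)+\frac{\operatorname{tr}(A^{-1}M)}{\tau}\Big)\|g\|_M^{*2}.\tag{3}$$

### 2.2 Affine-invariant assumptions

**Definition 1** (S. Hanzely et al., 2022). The function $f$ is $L$-semi-strongly self-concordant if, for all $x,y$,

$$\|H(x)^{-1/2}(H(y)-H(x))H(x)^{-1/2}\|_2\le L\|y-x\|_x.$$

We assume this property and Assumption 1 throughout. From Definition 1 we use only

$$H(y)\preceq(1+L\|y-x\|_x)H(x).\tag{4}$$

For a bound $F>0$ on the optimality gap, define

$$\rho:=\min\Big\{R,\sqrt{2F(1+L\sqrt{2F})}\Big\},\qquad q:=\sqrt{L\rho^3/F}.\tag{5}$$

**Lemma 3.** If $x\in\mathcal Q$ and $f(x)-f^*\le F$, then $\|x-x^*\|_x\le\rho$. Moreover,

$$\frac{\rho^2}{F}\le2(1+q),\qquad q\le3+2(LR)^{5/6},\qquad \frac\Delta2\le R^2\le8\Delta(1+L\sqrt{8\Delta}).\tag{6}$$

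The analysis behind (1) halves the gap in $\mathcal O(n(1+q))$ queries. We will do so in $\tilde{\mathcal O}(n\sqrt{1+q}+q)$.

### 2.3 Three parts of the algorithm

The first part is a **metric** $B$, a sum of Hessian estimates with bounded total weight. The distance to $x^*$ in this metric stays of order $\rho$.

The second is a sequence of $\mathcal O(m)$ **anchors**, the points at which the sampling metric $M$ is refreshed. Near an anchor, (4) gives $H\preceq\kappa M$.

The third is a **repair** rule. The random steps are about $m$ times longer than $H\preceq\kappa M$ would justify, up to a logarithm. When one fails to decrease $f$ enough, we take a full gradient step and add the Hessian of a nearby random point to $B$. The resulting growth of $\det B$ limits the number of repairs.

The parameters are

$$m=\lfloor\min\{n,\sqrt{1+q}\}\rfloor,\qquad T=\lceil c^2\ell n(1+q/m^2)\rceil,\qquad K=mT,\qquad r=\rho/m,$$

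$$\eta=\frac{c\ell n\rho^2}{K^2F},\qquad \kappa=\frac{m}{c\ell n\eta},\qquad\gamma=\frac{K\eta}{4\ell n}.\tag{7}$$

**Lemma 4.** We have $K=\mathcal O(\ell(n\sqrt{1+q}+q))$, $K\le e^{4\ell}$, $T\ge4n$, and

$$\kappa\eta\le\frac1{c\ell},\quad T\eta F\le\frac{r^2}{c},\quad \kappa\ge m+5Lr,\quad \kappa r^2\ge2F,\quad\frac{\kappa\rho^2}{K^2}\le\frac F{c^2},\quad\gamma KF=\frac{c\rho^2}4.\tag{8}$$

Two subroutines act on the variables $B,G,\mathcal E,z$ of Algorithm 1.

**Absorb$(p)$.** Set $G\leftarrow\operatorname{Est}(p)$, $\mathcal E\leftarrow\{w:\|w-p\|_G\le2\rho\}$ and $z\leftarrow\Pi_{\mathcal E}^B(z)$. Perform the *addition* $B\leftarrow B+G/m$ once, and repeat it while $\operatorname{tr}(B^{-1}G)>\ell d$.

**Search$(j)$.** Let $\phi(\theta)=f(x_j+\theta(z-x_j))$ and $\bar\theta=1/(K+j+1)$. If $\phi'(\bar\theta)\le0$, take $\theta=\bar\theta$. Otherwise bisect $[0,\bar\theta]$ a total of $\lceil\log_2K\rceil$ times and take the final left endpoint. In each bisection the midpoint replaces the left endpoint if $\phi'\le0$ there, and the right endpoint otherwise. Return $x_j+\theta(z-x_j)$.

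> **Algorithm 1: Halve$(x_0,F)$**
>
> Set the parameters by (5) and (7). Initialize $z\leftarrow x_0$ and $B\leftarrow\operatorname{Est}(x_0)$. If an estimate ever fails to exist, return $x_0$.
>
> For $j=0,\dots,32K-1$:
>
> 1. If $T$ divides $j$, or iteration $j-1$ was a repair, set the anchor $a\leftarrow x_j$, call Absorb$(a)$, and set $M\leftarrow B+G$.
> 2. Set $y\leftarrow$ Search$(j)$. Write $g$ for $\nabla f(y)$, which is not yet computed.
> 3. Draw $S$ with $\tau$ independent $\mathcal N(0,M^{-1})$ columns and query $S^\top g$. Set
> $$u=SS^\top g/\tau,\qquad\delta=\eta\|S^\top g\|_2^2/\tau,\qquad z\leftarrow\Pi_{\mathcal E}^B(z-\gamma B^{-1}Mu).$$
> 4. If $f(y-\eta u)\le f(y)-\delta/2$, set $x_{j+1}=y-\eta u$.
> 5. Otherwise *repair*. Compute $g$ with $\lceil n\rceil$ queries and set $x_{j+1}=y-M^{-1}g/\kappa$. Draw independent $U\sim\mathrm{Unif}[0,1]$ and $\omega\sim\mathcal N(0,M^{-1})$. With $v=M^{-1}g/\|g\|_M^{*2}$, form the *probe*
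> $$p=y-\delta v+\sqrt{U\eta\delta/\tau}\,\big(\omega-\langle g,\omega\rangle v\big).$$
> If $f(p)\le f(y)$, call Absorb$(p)$. If this was the $m$-th repair, return $x_0$.
>
> Return whichever of $x_0$ and $x_{32K}$ has the smaller value of $f$.

> **Algorithm 2: AHS$(x^0,\varepsilon,\beta)$**
>
> Set $x\leftarrow x^0$ and $J=\lceil\log_2(2R^2/\varepsilon)\rceil$. For each $i=0,\dots,J-1$, perform $x\leftarrow$ Halve$(x,2^{1-i}R^2)$ a total of $\lceil\log_2(J/\beta)\rceil$ times. Return $x$.

### 2.4 One step decrease

Consider Halve$(x_0,F)$ with $x_0\in\mathcal Q$ and $f(x_0)-f^*\le F$. Let $s_j$ be the sum of the steps $-\eta u$ taken since the current anchor was set and before iteration $j$. We distinguish three *bad events*:

- **(B1)** An estimate is inaccurate.
- **(B2)** In line 3, $\|s_j-\eta u\|_M>r/2$.
- **(B3)** The $m$-th repair, including its call to Absorb, has been completed.

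Let $\mathbb E_j$ denote expectation conditional on everything before line 3 of iteration $j$.

**Lemma 5.** Suppose iteration $j$ reaches line 2 before any bad event. Then:

(a) $H(w)\preceq\kappa M$ whenever $\|w-y\|_M\le r$.

(b) With $z$ as in line 2, $(K+j)(f(y)-f(x_j))\le\langle g,z-y\rangle+F/64$.

(c) $\|g\|_M^{*2}\le2\kappa F$, and $f(x_{j+1})\le f(y)\le f(x_j)\le f(x_0)$ for every outcome of $S$.

(d) $\mathbb E_jf(x_{j+1})\le f(y)-\frac\eta4\|g\|_M^{*2}$.

**Lemma 6.** Until the first bad event, every ellipsoid $\mathcal E$ contains $x^*$, at most $35m$ additions are made, and $\log\det B$ increases by at most $\ell d$ in total.

### 2.5 One phase decrease

The next two lemmas show that the iterates stay near their anchors and that repairs are rare.

**Lemma 7.** With probability at most $1/16$, the first bad event is (B2).

**Lemma 8.** With probability at most $1/16$, the first bad event is (B3).

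Lemma 8 is the central step. A trial step may be much longer than $1/L$, so its success is not determined by the Hessian at $y$. Gaussian concentration and Itô's formula instead relate its failure to the average trace of the Hessian at the probe.

**Proposition 1.** Halve$(x_0,F)$ makes $\mathcal O(\ell^2(n\sqrt{1+q}+q))$ queries, and its output $x$ satisfies $f(x)\le f(x_0)$. If $x_0\in\mathcal Q$ and $f(x_0)-f^*\le F$, then $f(x)-f^*\le F/2$ with probability at least $1/2$.

## 3 Main convergence results

### 3.1 Global convex convergence

**Theorem 1.** Let $f$ be $L$-semi-strongly self-concordant, let $R<\infty$, and let Assumption 1 hold. For a budget $k\ge2$, put $\Lambda=C\ell^2\log^2k$, where $C$ is a sufficiently large absolute constant. With $\varepsilon$ and $\beta$ chosen as in the proof, AHS makes at most $k$ queries and returns $x$ with

$$\mathbb E[f(x)-f^*]\le\Lambda^4\,\frac{d^4\,(80\Delta+4LR^3)}{\tau^4k^4}+\Lambda^2\,\frac{2LR^3}{k^2}.$$

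Up to logarithms, this improves the leading term of (1) by the factor $\min\{n^2,(k/n)^2\}$.

### 3.2 Global linear convergence

**Theorem 2.** Under the hypotheses of Theorem 1, let $0<\varepsilon\le R^2$ and $0<\beta\le1/2$. Put

$$q_\varepsilon=\min\{(LR^3/\varepsilon)^{1/2},(LR)^{5/6}\},\qquad J=\lceil\log_2(2R^2/\varepsilon)\rceil.$$

With probability at least $1-\beta$, AHS returns $x$ with $f(x)-f^*\le\varepsilon$. Its number of queries is

$$\mathcal O\Big(\big(n+n\sqrt{q_\varepsilon}+q_\varepsilon\big)\,\ell^2J\log(J/\beta)\Big).$$

By (6), $q_\varepsilon=\mathcal O(1+(L^2\Delta)^{5/8})$. The complexity is therefore also $\tilde{\mathcal O}(n+n(L^2\Delta)^{5/16}+(L^2\Delta)^{5/8})$. This improves on the path-following entry of Table 1 when $n\gg(L^2\Delta)^{1/8}\gg1$.

### 3.3 Rank-one sketches

The additive term $q$ in Proposition 1 matters only when $q>n^2$. For $\tau=1$, a classical cutting-plane method covers this range.

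**Corollary 1.** Let $\tau=1$, and replace Halve by the center-of-gravity method whenever $q>d^2$. Then Theorem 2 holds with $d(1+\sqrt{q_\varepsilon})$ in place of $n+n\sqrt{q_\varepsilon}+q_\varepsilon$. With a budget of $k$ queries,

$$\mathbb E[f(x)-f^*]=\tilde{\mathcal O}\left(\frac{d^4(\Delta+LR^3)}{k^4}\right).$$

# Appendix

## A Table of notation

| Symbol | Meaning |
|---|---|
| $F,\ \rho,\ q$ | gap bound, distance bound, and $\sqrt{L\rho^3/F}$ |
| $B,\ G,\ M$ | accumulated metric, latest Hessian estimate, sampling metric |
| $T,\ 32K$ | scheduled time between anchors, iterations in one call of Halve |
| $m$ | repair budget and inverse weight of an addition |
| $r,\ \kappa$ | local radius, smoothness relative to $M$ |
| $\eta,\ \gamma$ | stepsizes for $x_j$ and $z$ |
| $\delta$ | decrease predicted by the linear model, $\eta\langle g,u\rangle$ |

## B Are these rates possible for SGN?

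They are not. SGN with parameter $L$ multiplies the sketched Newton step by $\alpha=(\sqrt{1+2L\lambda}-1)/(L\lambda)\le1$, where $\lambda$ is the local norm of that step. Thus it moves by $\alpha\lambda\le\sqrt{2\lambda/L}$.

**Proposition 2.** For all $d\ge2$, $\tau\le d$ and $L>0$, there are instances with arbitrarily large $R$ on which SGN satisfies $\mathbb E[f(x^k)-f^*]\ge\Delta/4$ for every $k\le n\sqrt{LR}/5$.

*Proof.* Let $f(x)=\frac12\sum_{i<d}x_i^2+\varphi(x_d)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=1+\min\{L|t|,1\}$. The smallest constant in Definition 1 is $L$. Start at $x^0=be_1$ with $b>0$. Since $I\preceq H\preceq2I$, we have $2b\le R\le3b$.

The Hessian is diagonal, so a uniformly random set of $\tau$ coordinates satisfies Assumption 1. The iterate moves only when the first coordinate is sampled, and then by at most $\sqrt{2b/L}$. Hence $\mathbb E x_1^k\ge b-(k/n)\sqrt{2b/L}\ge b/2$. Jensen's inequality completes the proof. ∎

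## C Running without knowledge of $R$

The analysis of AHS remains valid when its input $R$ is replaced by any number in $[R,2R]$, with a change of constants. Put $\lambda=\|\nabla f(x^0)\|^*_{H(x^0)}$. We claim that

$$\frac{\lambda}{1+L\lambda}\le R\le23\lambda(1+L\lambda)^2,\qquad L\lambda\le(1+LR)^2.$$

Integrating the Hessian from $x^*$ to $x^0$ and using (4) gives $\lambda\le(1+LR)R$. This implies the first and last inequalities. For the remaining one, let $b=\sqrt{2\Delta}$. Convexity and Lemma 3 give $b^2/2\le\lambda b\sqrt{1+Lb}$, so $b\le4\lambda(1+L\lambda)$. Now use $R\le2b\sqrt{1+2Lb}$ from (6).

One gradient and one Hessian estimate with $\mathcal O(n\log(dk))$ samples determine $\lambda$ within a factor $\sqrt3$, except with probability $k^{-4}$. We can then list $\mathcal O(\ell)$ powers of two, one of which lies in $[R,2R]$. Divide the budget among these guesses and return the best output. Theorem 1 then holds with additional logarithmic factors.

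## D Proofs

### D.1 Basic facts

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq I$ and $\sum_i\mathbb EY_i=\mu I$. Then $\frac\mu2I\preceq\sum_iY_i\preceq\frac{3\mu}2I$ with probability at least $1-2de^{-\mu/12}$.

**Gaussian concentration** (Ledoux, 2001). Let $\zeta$ be standard Gaussian and let $\varphi$ be $b$-Lipschitz. If $\mathbb P(\varphi(\zeta)\le t_0)\ge1/2$, then $\mathbb P(\varphi(\zeta)>t_0+t)\le e^{-t^2/(2b^2)}$ for $t\ge0$.

**Maximal inequalities.** A nonnegative supermartingale starting at $V_0$ reaches $b$ with probability at most $V_0/b$. A standard Brownian motion in at most $d$ dimensions satisfies $\mathbb P(\sup_{t\le t_0}\|W_t\|\ge b)\le dt_0/b^2$.

**Center of gravity** (Bubeck, 2015, Theorem 2.1). For a convex function with values in $[-b,b]$ on a convex body in $\mathbb R^d$, $t$ evaluations of the function and its gradient give error at most $2b(1-1/e)^{t/d}$.

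### D.2 Proof of Lemma 1

Write $H=H(p)$. The matrices $Y_i=H^{1/2}S_i(S_i^\top HS_i)^\dagger S_i^\top H^{1/2}$ are orthogonal projections. By Assumption 1 their mean is $I/n$. Apply the matrix Chernoff bound with $\mu=N/n\ge36\ell$. With the stated probability, $\frac13I\preceq\frac{2n}{3N}\sum_iY_i\preceq I$. Conjugate by $H^{-1/2}$ and invert. ∎

### D.3 Proof of Lemma 2

Choose coordinates with $M=I$ and $g=\|g\|e_1$. Let $w^\top$ be the first row of $S$. Then $\xi=\|w\|^2/\tau$ and $u=\|g\|Sw/\tau$. The first entry of $Sw$ is $\|w\|^2$. Given $w$, the other entries are independent $\mathcal N(0,\|w\|^2)$. This proves (2).

Since $\mathbb E\xi=1$ and $\mathbb E\xi^2=1+2/\tau\le3$, we get $\mathbb Eu=g$ and

$$\mathbb E[u^\top A^{-1}u]\le3g^\top A^{-1}g+\|g\|^2\operatorname{tr}(A^{-1})/\tau.$$

This implies (3). ∎

### D.4 Proof of Lemma 3

For $w$ on the segment $[x,y]$, inequality (4) gives

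$$\|x-y\|_x^2\le(1+L\|x-y\|_w)\|x-y\|_w^2.\tag{9}$$

By Taylor's theorem, $f(x)-f^*=\frac12\|x-x^*\|_w^2$ for some $w\in[x,x^*]$. Together with (9) and the definition of $R$, this gives $\|x-x^*\|_x\le\rho$. For $x=x^0$ we have $w\in\mathcal Q$, so $\|x^0-x^*\|_w\le2R$ and $\Delta\le2R^2$.

For $x,y\in\mathcal Q$, some $w\in[x,y]$ satisfies

$$\tfrac14\|x-y\|_w^2=f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\le2\Delta.$$

Now (9) gives the upper bound on $R^2$.

Put $b=\rho^2/(2F)$. If $b\ge1$, then

$$b\le1+L\sqrt{2F}=1+\tfrac12q^2b^{-3/2}\le1+q^2/b,$$

which forces $b\le1+q$. The same bound is trivial if $b<1$.

Finally, if $L\sqrt{2F}\le1$, then $\rho^2\le4F$ and $q^2\le8L\sqrt F\le6$. Otherwise $\rho^2\le2L(2F)^{3/2}$, which rearranges to $q^2\le(2L\rho)^{5/3}$. In both cases $q\le3+2(LR)^{5/6}$. ∎

### D.5 Proof of Lemma 4

The bound $T\ge4n$ is immediate. By definition,

$$c^2\ell n(m+q/m)\le K\le2c^2\ell n(m+q/m),\qquad\kappa=\frac{mK^2F}{c^2\ell^2n^2\rho^2}.$$

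Since $m\ge\frac12\min\{n,\sqrt{1+q}\}$, inequality (6) gives

$$n(m+q/m)\le3n\sqrt{1+q}+2q\le30d(1+LR).$$

This proves the order of $K$, and also $K\le60c^2\ell e^{\ell-7}\le e^{4\ell}$.

The first, fifth and sixth relations in (8) follow by substitution and $m\le n$. The second follows from $T\eta F=c\ell nr^2/T$. For the other two, note that

$$\kappa\rho^2/F\ge c^2m(m+q/m)^2.$$

This gives $\kappa r^2\ge c^2F$. It also gives $\kappa\ge m+5Lr$, because by (6),

$$(m+5Lr)\rho^2/F\le m(2+2q+5q^2/m^2)\le5m(m+q/m)^2.\qquad∎$$

### D.6 Proof of Lemma 5

We argue by induction on $j$, so we may assume $f(x_j)\le f(x_0)$.

**(a)** Every earlier iteration with the current anchor passed the test in line 4. Throughout these iterations and the current one, $\|z-a\|_G\le2\rho$ and $\|s_i\|_G\le\|s_i\|_M\le r/2$.

Put $e_i=x_i-a-s_i$, which is zero when the anchor is set. A point $w=x_i+\theta(z-x_i)$ with $0\le\theta\le1/K$ satisfies

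$$w-a-s_i=(1-\theta)e_i+\theta(z-a-s_i),$$

so $\|w-a-s_i\|_G\le\|e_i\|_G+3\rho/K$. When $w$ is the point returned by Search in an earlier iteration, the vector $w-a-s_i$ is $e_{i+1}$.

An anchor serves at most $T$ iterations. Hence every point of the current search segment satisfies

$$\|w-a\|_G\le3\rho T/K+r/2\le4r.\tag{10}$$

If $\|w-y\|_M\le r$, then $\|w-a\|_a\le\|w-a\|_G\le5r$. By (4) and (8),

$$H(w)\preceq(1+5Lr)H(a)\preceq\kappa G\preceq\kappa M.$$

**(b)** Search returns $\theta$ with $\theta=0$ or $\phi'(\theta)\le0$, so $f(y)\le f(x_j)$. If $\theta=\bar\theta$, convexity gives

$$(K+j)(f(y)-f(x_j))\le(K+j)\langle g,y-x_j\rangle=\langle g,z-y\rangle.$$

Otherwise the final bisection interval has length at most $K^{-2}$, and $\phi'>0$ at its right endpoint. By (10), $\|z-x_j\|_G\le6\rho$ and $\phi''\le36\kappa\rho^2$ on $[0,\bar\theta]$. Therefore

$$\langle g,z-y\rangle=(1-\theta)\phi'(\theta)\ge-36\kappa\rho^2/K^2\ge-F/64.$$

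Together with $f(y)\le f(x_j)$, this proves (b).

**(c)** If $g=0$, the test in line 4 passes and (c) and (d) are immediate. Otherwise, by (a), a step of $M$-length $t\le r$ along $-M^{-1}g$ decreases $f$ by at least $t\|g\|_M^*-\kappa t^2/2$. No decrease can exceed $F$.

Taking $t=r$ and using $\kappa r^2\ge2F$ gives $\|g\|_M^*\le\kappa r$. We may therefore take $t=\|g\|_M^*/\kappa$, which is the repair step. It decreases $f$ by at least $\|g\|_M^{*2}/(2\kappa)$. This gives the gradient bound. Both branches decrease $f$, so (c) follows.

**(d)** We have $\delta=\eta\xi\|g\|_M^{*2}$ and $1/\kappa\ge c\eta$. In either branch,

$$f(y)-f(x_{j+1})\ge\tfrac\eta2\min\{\xi,c\}\|g\|_M^{*2}.$$

Since $\min\{\xi,c\}\ge\xi-\xi^2/(4c)$, its expectation is at least $1/2$. ∎

### D.7 Proof of Lemma 6

By Lemma 5(c) and line 5, every absorbed point $p$ has $f(p)\le f(x_0)$. Lemma 3 gives $\|p-x^*\|_G\le\sqrt3\rho$, so $x^*\in\mathcal E$.

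By (4), every accurate estimate is at most $3(1+LR)H(x_0)$. Initially $B\succeq H(x_0)$. During the first $35m$ additions, $B\preceq108(1+LR)H(x_0)$. These additions therefore increase $\log\det B$ by at most $\ell d$.

Consider an addition $B_+=B+G/m$ that is not the last in its call to Absorb. Concavity of $\log\det$ gives

$$\log\det B_+-\log\det B\ge\operatorname{tr}(B_+^{-1}G)/m>\ell d/m.$$

Fewer than $m$ of the first $35m$ additions can be of this kind. Absorb is called at most $32m$ times on schedule and at most twice per repair, so there are at most $34m$ last additions. Hence the total never reaches $35m$. ∎

### D.8 Proof of Lemma 7

By (3) with $A=M$, $\mathbb E_j\|u\|_M^2\le4n\|g\|_M^{*2}$. Young's inequality and $T\ge4n$ give

$$\mathbb E_j\|s_j-\eta u\|_M^2\le(1+1/T)\|s_j\|_M^2+2T\eta^2\|g\|_M^{*2}.$$

Let $t_j<T$ be the number of completed iterations since the anchor was set. Define

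$$V_j=(1+1/T)^{-t_j}\|s_j\|_M^2+8T\eta(f(x_j)-f^*),$$

$$V_j'=(1+1/T)^{-t_j-1}\|s_j-\eta u\|_M^2+8T\eta(f(x_{j+1})-f^*).$$

Lemma 5(c,d) gives $\mathbb E_jV_j'\le V_j$. Also $V_{j+1}\le V_j'$: equality holds unless a new anchor is set, in which case $s_{j+1}=0$.

Thus $V_0,V_0',V_1,\dots$, stopped at the first bad event, is a nonnegative supermartingale with $V_0\le8r^2/c$. If that event is (B2), we stop after recording $V_j'$, and then $V_j'>r^2/(4e)$. The probability of this is at most $32e/c<1/16$. ∎

### D.9 Proof of Lemma 8

Fix an iteration that reaches line 3 before any bad event. If $g=0$ there is no repair, so assume $g\ne0$. Work in coordinates where $M=I$.

**Step 1: the remainder has a Lipschitz square root.** Define

$$\Psi(h)=f(y+h)-f(y)-\langle g,h\rangle\ge0.$$

On the ball $\|h\|\le r$, Lemma 5(a) gives $\nabla\Psi(h)=\bar Hh$ for a matrix $\bar H$ with $0\preceq\bar H\preceq\kappa I$. Hence $h-\nabla\Psi(h)/\kappa$ also lies in the ball, and

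$$0\le\Psi\big(h-\nabla\Psi(h)/\kappa\big)\le\Psi(h)-\|\nabla\Psi(h)\|^2/(2\kappa).$$

It follows that $\sqrt{2\Psi}$ is $\sqrt\kappa$-Lipschitz on the ball. Composing it with projection onto the ball gives a $\sqrt\kappa$-Lipschitz extension $\psi$ to $\mathbb R^d$.

Condition on the past and on $\xi$. This fixes $\delta=\eta\xi\|g\|^2$ and $\sigma^2:=\eta\delta/\tau$. Let $W$ be a standard Brownian motion in $g^\perp$, and put $X_t=-\eta\xi g+W_t$. By (2), the trial step $h=-\eta u$ has the law of $X_{\sigma^2}$. The probe displacement $p-y$ has the law of $X_{U\sigma^2}$ and is conditionally independent of $h$. Moreover,

$$f(y+X_t)=f(y)-\delta+\Psi(X_t).\tag{11}$$

Call the iteration *curved* if

$$\kappa\eta\xi\le\tfrac1{16}\qquad\text{and}\qquad\mathbb P\big(\psi(X_{\sigma^2})>\sqrt\delta/2\big)\ge\tfrac12.$$

This property depends only on the past and on $\xi$.

**Step 2: iterations that are not curved rarely need repair.** Jensen's inequality gives $\mathbb Ee^{\xi/4}\le\mathbb Ee^{\chi_1^2/4}=\sqrt2$. By (8), given the past,

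$$\mathbb P(\kappa\eta\xi>1/16)\le\sqrt2e^{-c\ell/64}=\sqrt2e^{-64\ell}.$$

Now fix $\xi$ for which the second condition for being curved fails. If (B2) does not occur, then $\|h\|\le r$. By (11), a repair then implies $\psi(h)>\sqrt\delta$. Gaussian concentration, with Lipschitz constant $\sqrt\kappa\sigma$, bounds the probability of the latter event by

$$\exp\Big(-\frac{\delta}{8\kappa\sigma^2}\Big)=\exp\Big(-\frac{\tau}{8\kappa\eta}\Big)\le e^{-64\ell}.$$

So, given the past, the probability that the iteration is not curved, avoids (B2) and needs repair is at most $3e^{-64\ell}$.

**Step 3: in a curved iteration the probe sees a large trace.** Suppose the iteration is curved. Lemma 5 and (8) give

$$\|X_0\|\le\frac{\|g\|}{16\kappa}\le\frac r{16},\qquad\Psi(X_0)\le\frac{\kappa\eta\xi}2\,\delta\le\frac\delta{32},\qquad\delta\le\frac F8.$$

Hence $d\sigma^2=n\eta\delta\le r^2/(8c)$. By the maximal inequality, $X$ stays strictly inside the ball of radius $r$ up to time $\sigma^2$ with probability at least $7/8$.

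Let $\nu$ be the first time at which $\|X_t\|=r$ or $\Psi(X_t)=\delta/8$, capped at $\sigma^2$. With probability at least $1/2-1/8$, the path stays inside the ball and ends with $\Psi>\delta/8$. On that event $\Psi(X_\nu)=\delta/8$. Since $\Psi\ge0$, we get $\mathbb E\Psi(X_\nu)\ge3\delta/64$.

Apply Itô's formula to $\Psi$, whose gradient is bounded up to time $\nu$. The trace of the Hessian on $g^\perp$ is at most its full trace, so

$$\frac12\,\mathbb E\int_0^\nu\operatorname{tr}H(y+X_t)\,dt\ \ge\ \mathbb E\Psi(X_\nu)-\Psi(X_0)\ \ge\ \frac\delta{64}.$$

Let $\Omega=\{w:\|w\|\le r,\ \Psi(w)\le\delta/8\}$. The path lies in $\Omega$ until time $\nu$, and $U$ is uniform. Therefore

$$\mathbb E\big[\operatorname{tr}H(p)\,\mathbf 1_{\{p-y\in\Omega\}}\big]\ge\frac{\delta}{32\sigma^2}=\frac{\tau}{32\eta}.\tag{12}$$

**Step 4: a large trace increases the determinant.** Let $\Gamma$ be the increase of $\log\det B$ caused by the probe. Set $\Gamma=0$ if the probe is not absorbed or its estimate is inaccurate.

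If $p-y\in\Omega$, then $f(p)\le f(y)$ by (11), so $p$ is absorbed. Given $p$, its estimate is accurate with probability at least $1/2$. Just before this call we have $B\preceq M=I$. Also $H(p)\preceq\kappa I$ and $m\le\kappa$. For an accurate estimate, the first addition alone gives

$$\Gamma\ge\log\det(I+H(p)/m)\ge\log\det(I+H(p)/\kappa)\ge\frac{\operatorname{tr}H(p)}{2\kappa}.$$

The probe is conditionally independent of the trial step. So (12) shows that, given the history up to the start of a repair in a curved iteration,

$$\mathbb E\,\Gamma\ge\frac{\tau}{128\kappa\eta}=\frac{32\ell d}{m}.\tag{13}$$

**Step 5: counting.** Count only repairs that begin before any bad event. By Lemma 6, their values of $\Gamma$ sum to at most $\ell d$ on every path. By (13), the expected number of them in curved iterations is at most $m/32$. By Step 2 and Lemma 4, the expected number of the others is at most $96Ke^{-64\ell}\le1/32$.

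If (B3) is the first bad event, the count equals $m$. Markov's inequality bounds the probability of this by $1/16$. ∎

### D.10 Proof of Proposition 1

There are at most $35m$ estimates, each costing $\mathcal O(\ell n)$ queries, and at most $m$ full gradients. Apart from these, each of the $32K$ iterations costs $\mathcal O(\log K)$ queries. Lemma 4 gives the stated total. The output is never worse than $x_0$ by construction.

Now assume $x_0\in\mathcal Q$ and $f(x_0)-f^*\le F$. By Lemma 1, (B1) has probability at most $70d^2e^{-3\ell}<1/16$. With Lemmas 7 and 8, some bad event occurs with probability at most $3/16$.

Consider an iteration that reaches line 3 before any bad event. The call to Absorb at its anchor ensures $G\preceq mB$ and $\operatorname{tr}(B^{-1}G)\le\ell d$. Thus

$$\lambda_{\max}(B^{-1}M)\le1+m\le2n,\qquad\operatorname{tr}(B^{-1}M)\le(1+\ell)d.$$

By (3) and $\ell\ge7$, $\mathbb E_j\|Mu\|_B^{*2}\le2\ell n\|g\|_M^{*2}$. Since $x^*\in\mathcal E$, the point $z_+$ produced in line 3 satisfies

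$$\tfrac12\mathbb E_j\|z_+-x^*\|_B^2\le\tfrac12\|z-x^*\|_B^2-\gamma\langle g,z-x^*\rangle+\gamma^2\ell n\|g\|_M^{*2}.\tag{14}$$

Adding $f(y)-f^*\le\langle g,y-x^*\rangle$ to Lemma 5(b), and then using Lemma 5(d), gives

$$(K+j+1)\,\mathbb E_j[f(x_{j+1})-f^*]\le(K+j)(f(x_j)-f^*)+\langle g,z-x^*\rangle+\frac F{64}-\frac{K\eta}4\|g\|_M^{*2}.\tag{15}$$

When $\gamma$ times (15) is added to (14), the inner products cancel. The gradient norms cancel as well, because $\gamma\ell n=K\eta/4$.

Let $i$ count the additions made so far, and define

$$\Phi=\gamma(K+j)(f(x_j)-f^*)+\tfrac12\|z-x^*\|_B^2+\frac{8\rho^2}m(35m-i)+\frac{\gamma F}{64}(32K-j).$$

By (14) and (15), the update of $(j,x_j,z)$ does not increase $\Phi$ in conditional expectation.

A call to Absorb with an accurate estimate does not increase $\Phi$ either. Its projection cannot increase $\|z-x^*\|_B$. After the projection $z,x^*\in\mathcal E$, so each addition raises $\frac12\|z-x^*\|_B^2$ by at most $(4\rho)^2/(2m)$. The third term of $\Phi$ falls by the same amount.

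By Lemma 6, $\Phi\ge0$. Setting $\Phi=0$ from the first bad event onward therefore gives a nonnegative supermartingale. By (8), its initial value is at most

$$\tfrac32\gamma KF+282\rho^2\le2\gamma KF.$$

If no bad event occurs and $f(x_{32K})-f^*>F/2$, its final value exceeds $33\gamma KF/2$. This has probability at most $4/33$. The total failure probability is at most $3/16+4/33<1/2$. ∎

### D.11 Proof of Theorem 2

All outputs of Halve lie in $\mathcal Q$. Put $F_i=2^{1-i}R^2$, so that $\Delta\le F_0$ by (6). If stage $i$ starts with gap at most $F_i$, Proposition 1 shows that it ends with gap at most $F_{i+1}$, except with probability $\beta/J$. A union bound and $F_J\le\varepsilon$ prove the accuracy claim.

Every stage has $F_i\ge\varepsilon$. By (5) and (6), its parameter $q$ is at most $3+2q_\varepsilon$. Summing the query bounds of Proposition 1 completes the proof. ∎

### D.12 Proof of Theorem 1

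Set

$$\varepsilon=(\Lambda n/k)^4(R^2+LR^3)+(\Lambda/k)^2LR^3,\qquad\beta=\varepsilon/(2R^2).\tag{16}$$

If $\varepsilon\ge R^2$, return $x^0$, whose gap is at most $2\varepsilon$.

Otherwise each of $n$, $n\sqrt{q_\varepsilon}$ and $q_\varepsilon$ is at most $k/\Lambda$. Also $\varepsilon\ge R^2/k^4$, so $J\log(J/\beta)=\mathcal O(\log^2k)$. For large enough $C$, Theorem 2 bounds the number of queries by $k$. The output always has gap at most $\Delta$, so its expected gap is at most $\varepsilon+\beta\Delta\le2\varepsilon$.

It remains to show $R^2\le40\Delta+LR^3$. This is clear if $LR\ge1$. If $LR<1$, then (6) gives $L\sqrt{8\Delta}\le4$, and hence $R^2\le40\Delta$. ∎

### D.13 Proof of Corollary 1

If $q\le d^2$, then $q\le d\sqrt q$, so Halve costs $\mathcal O(\ell^2d\sqrt{1+q})$ queries.

If $q>d^2$, compute $G=\operatorname{Est}(x_0)$ and let $\mathcal E=\{w:\|w-x_0\|_G\le2\rho\}$. With probability at least $1/2$ the estimate is accurate. Then $x^*\in\mathcal E$, and Taylor's theorem with (4) and (6) gives

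$$0\le f(w)-f^*\le8(1+2L\rho)\rho^2\le e^{\mathcal O(\ell)}F\qquad(w\in\mathcal E).$$

The center-of-gravity method on $\mathcal E$ therefore reaches gap $F/2$ with $\mathcal O(d\ell)$ gradients. These cost $\mathcal O(d^2\ell)=\mathcal O(\ell d\sqrt q)$ queries. Return the better of its output and $x_0$.

Proposition 1 thus holds with query bound $\mathcal O(\ell^2d\sqrt{1+q})$ in both cases. Repeat the proofs of Theorems 2 and 1, omitting the second summand of $\varepsilon$ in (16). ∎
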